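# The Modulus of Strong Stability in Stress Minimization over Euclidean Distance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Stress minimization over the cone of Euclidean distance matrices is known to have a strongly stable solution when all weights and dissimilarities are positive. We ask how much of this stability is uniform in the data and in the number $n$ of points. Suppose that the weight matrix has rank one and that the dissimilarities form a metric. We prove that a perturbation of relative size $\varepsilon\le1$ moves the optimal distances by at most $C\varepsilon^{3/5}$ relative to the data, where $C$ is an absolute constant. The exponent $3/5$ is sharp. For equal weights, the Lipschitz constant of the solution map on $n$-point metrics has exact order $\sqrt n$. If either the triangle inequality or the assumption on the weights is dropped, no uniform modulus of continuity exists. The main tool is an error bound with sharp exponent $3/8$. Under the same assumptions, it yields a stopping rule whose constant does not depend on $n$, and Hölder continuity in the Gromov–Wasserstein distance.

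**Keywords** Euclidean distance matrices · stress minimization · strong stability · Hölder error bound

**Mathematics Subject Classification (2020)** 90C31 · 90C25 · 51K05

## 1 Introduction

This work starts from a result of Guo, Qi and Zhang [9, Prop. 10]. As an application of their perturbation theory for Euclidean distance matrix (EDM) optimization, they showed that the stress problem with positive weights and positive dissimilarities has a unique and strongly stable solution. The result is local: it concerns one instance at a time and gives no constants. In computation, however, $n$ is large and the data are only approximately known. It is therefore natural to ask whether one modulus of stability serves all instances, and if so, what it is. We answer this question for metric data and rank-one weights.

We begin with the problem, then give two examples that explain our assumptions, and then describe the results.

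### 1.1 Stress Minimization: Formulation

Let $n\ge2$, and let $\mathcal E^n$ be the set of matrices $d=(|x_i-x_j|)_{i,j=1}^n$, where the *configuration* $X=(x_1,\dots,x_n)$ lies in a Euclidean space of any dimension. Thus $d\in\mathcal E^n$ if and only if $d\ge0$ and $d\circ d$ is an EDM. Given a symmetric weight matrix $W\ge0$ and a symmetric matrix $\delta$ with zero diagonal, problem (5.1) of [9] is
$$\min_{d\in\mathcal E^n}\ \|d-\delta\|_W^2:=\sum_{i,j}W_{ij}(d_{ij}-\delta_{ij})^2.\tag{1.1}$$
When the solution is unique we denote it by $S(\delta)$. We make two comments.

(i) For $\delta\ge0$ the problem is convex in the variable $d\circ d$. However, the closed set $\mathcal E^n$ is not convex in general. Unlike the solution map of the nearest EDM problem, $S$ need not be nonexpansive.

(ii) If $\delta=r\circ d$ for some matrix $r$, then for every $d'$,
$$\|d'-\delta\|_W^2-\|d-\delta\|_W^2=\sum_{i,j}W_{ij}r_{ij}(d'_{ij}-d_{ij})^2+\sum_{i,j}W_{ij}(1-r_{ij})(d_{ij}'^{\,2}-d_{ij}^2).\tag{1.2}$$
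The pairs with small $r_{ij}$, which the solution stretches, are thus the source of ill-conditioning.

### 1.2 Two Motivating Examples

Index $n=2^q$ points by the vertices of the $q$-cube. Enflo's inequality [8] states that, in any Euclidean configuration, the sum of the squared lengths of the main diagonals is at most the corresponding sum over the edges. Rectangular boxes give equality.

Put $W_{ij}=1$ on edges and main diagonals, and $W_{ij}=0$ elsewhere. Let $d$ be the distance matrix of a box and let $0<a<1$. Suppose that $\delta=(1-a)d$ on edges and $\delta=(1+a)d$ on main diagonals. By (1.2), $d$ solves (1.1), and every solution agrees with $d$ on these pairs.

Now let $q$ be even, and apply this construction to the boxes with side lengths $\ell=(1,2,1,2,\dots)$ and $\ell'=(2,1,2,1,\dots)$. Their diagonals have equal length, and we get
$$\|\delta-\delta'\|_W=(1-a)\|d-d'\|_W,\qquad \|\delta\|_W^2=\|\delta'\|_W^2=5(1+a^2)\|d-d'\|_W^2.$$
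As $a\to1$, the relative perturbation tends to zero, while the relative change of the solution does not.

**(a) Equal weights, nonmetric data.** For $q=2$, all pairs have weight one and all dissimilarities are positive. So there is no uniform modulus even for four points.

**(b) Metric data, general weights.** Choose $a$ by $(1-a)\|\ell\|_1=(1+a)\|\ell\|_2$. Then $\delta$ and $\delta'$ can be taken to be $(1-a)$ times the $\ell_1$ metrics of the two boxes, and $a\to1$ as $q\to\infty$. For each $q$, replace the zero weights by $\gamma>0$. As $\gamma\downarrow0$ the solutions stay bounded, and their cluster points solve the problem with $\gamma=0$. So there is no uniform modulus for metric data with arbitrary positive weights.

These examples lead to the following assumptions.

**Assumption A1:** $W=ww^T$, where $w_i>0$ and $\sum_iw_i=1$.

**Assumption A2:** $\delta$ is a metric, that is, it is positive off the diagonal and satisfies the triangle inequality.

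A1 includes the unweighted problem. A2 includes shortest-path distances, which may be far from Euclidean.

### 1.3 Contribution

Let A1 and A2 hold, and let $w_{\min}=\min_iw_i$. Our first contribution is a bound on how much the solution stretches the data (Theorem 1). In each row, the pairs that are stretched by a factor $1/t$ or more have total weight $O(t^2)$.

The second and main contribution is the estimate
$$\|d'-S(\delta)\|_W\le C\min\Big\{w_{\min}^{-1/2}\,\varepsilon,\ \ \varepsilon+\|\delta\|_W^{2/5}\varepsilon^{3/5}\Big\},\qquad\varepsilon=\|\delta'-\delta\|_W,\tag{1.3}$$
with an absolute constant $C$ (Theorem 3). Here $d'$ is any solution for the perturbed data $\delta'$, which need not be a metric. Neither the factor $w_{\min}^{-1/2}$ nor the exponent $3/5$ can be improved, even when the weights are equal and $\delta'$ is a metric (Theorem 4). The Hölder estimate follows from a global error bound (Theorem 2), which plays the role that the second order growth condition has in the local theory.

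The third contribution consists of consequences for stopping rules, for data sets of different sizes, and for embeddings of prescribed dimension.

Section 2 collects optimality conditions, and Section 3 bounds the stretching. Section 4 proves the main results. Section 5 gives the consequences, and Section 6 concludes.

Besides [9], the closest earlier work known to us is the following. Trosset and Priebe [14] prove consistency of stress minimizers in a fixed dimension, without rates. Arias-Castro and Vishwanath [2] give perturbation bounds for the squared stress near exactly realizable data, with constants that depend on the configuration. For classical scaling there are perturbation bounds near Euclidean data [1] and Gromov–Wasserstein stability results [10, 11]. The bounds of [11] are at the level of Gram matrices and rest on the nonexpansiveness of a convex projection, which is not available for (1.1). We know of no earlier modulus for (1.1) that is uniform over metric data.

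**Notation.** From now on A1 is in force. We write $\|\cdot\|$ for $\|\cdot\|_W$, $\mathbb E_k$ for $\sum_kw_k$, $\mathbb E_{ij}$ for $\sum_{i,j}w_iw_j$, and $w(B)$ for $\sum_{k\in B}w_k$. The indicator of a set $B$ is $1_B$, and $\mathbf 1$ is the vector of ones. A configuration is identified with the matrix that has its points as rows. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 Optimality Conditions

The two propositions of this section are essentially known; see de Leeuw [5], de Leeuw and Groenen [6], and de Leeuw, Groenen and Mair [7]. The form $Q$ below is a stress energy in the sense of Connelly [4]. We include the short proofs.

Let $d$ solve (1.1), with configuration $X$. Put $r_{ij}=\delta_{ij}/d_{ij}$ for $i\ne j$ and $r_{ii}=0$. For configurations $Y,Z$ in a common space, define
$$\omega_i=1-\mathbb E_kr_{ik},\qquad g_i(Y)=\mathbb E_k(1-r_{ik})(y_i-y_k),$$
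$$Q(Y,Z)=\mathbb E_{ik}(1-r_{ik})\langle y_i-y_k,z_i-z_k\rangle=2\,\mathbb E_i\langle g_i(Y),z_i\rangle.$$
Expanding the inner product gives
$$\tfrac12Q(Z,Z)=\mathbb E_i\omega_i|z_i|^2-|\mathbb E_iz_i|^2+\mathbb E_{ik}r_{ik}\langle z_i,z_k\rangle.\tag{2.1}$$

**Proposition 1** *Suppose that $\delta_{ij}>0$ for $i\ne j$. Then $d_{ij}>0$ for $i\neq j$, so $r$ is well defined. The form $Q$ is positive semidefinite, $g_i(X)=0$, $\omega_i\ge w_i$, and $\|d\|\le\|\delta\|$. If $Y$ has distance matrix $d'$, then*
$$\mathcal G(d'):=\|d'-\delta\|^2-\|d-\delta\|^2=\mathbb E_{ij}r_{ij}(d'_{ij}-d_{ij})^2+Q(Y,Y).\tag{2.2}$$
*In particular, the solution is unique.*

*Proof.* For $s\ge0$, the matrix with entries $(d_{ij}^2+sd_{ij}'^{\,2})^{1/2}$ is feasible. If $d_{ij}=0<d'_{ij}$ for some pair, the right derivative of the objective at $s=0$ is $-\infty$, which is impossible. Hence $d_{ij}>0$ for $i\ne j$. The derivative then equals $Q(Y,Y)$, which must be nonnegative.

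Scaling $X$ gives $\mathbb E_{ij}(d_{ij}-\delta_{ij})d_{ij}=0$. This yields $\|d\|\le\|\delta\|$ and $Q(X,X)=0$. By semidefiniteness, $g_i(X)=0$. Taking $Z=1_{\{i\}}$ in (2.1) gives $\omega_i\ge w_i$. Finally, (2.2) follows from (1.2). □

**Proposition 2** *Let $X$ be any configuration, with distance matrix $d$. Let $\Omega\succeq0$ satisfy $\Omega\mathbf 1=0$, $\Omega X=0$, and $\Omega_{ij}>-w_iw_j$ for $i\ne j$. Then $d$ is the unique solution of (1.1) for the data $\delta_{ij}=\big(1+\Omega_{ij}/(w_iw_j)\big)d_{ij}$.*

*Proof.* If $Y$ has distance matrix $d'\ne d$, the first sum in (1.2) is positive. The second equals $2\,\mathrm{tr}(Y^T\Omega Y)\ge0$. □

The next identity expresses one squared distance through two rows of the distance matrix.

**Lemma 1** *In the setting of Proposition 1, let $Y$ be any configuration and let $D'_{ij}=|y_i-y_j|^2$. Then*
$$(\omega_i+\omega_j)D'_{ij}=\mathbb E_k(r_{ik}-r_{jk})(D'_{ik}-D'_{jk})+2\langle y_i-y_j,\,g_i(Y)-g_j(Y)\rangle.\tag{2.3}$$

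*Proof.* Multiply $D'_{ij}+D'_{ik}-D'_{jk}=2\langle y_i-y_j,y_i-y_k\rangle$ by $1-r_{ik}$ and apply $\mathbb E_k$. Add the same equation with $i$ and $j$ exchanged. □

We will also use the scalar identity
$$(r_1-r_2)(d_1+d_2)=2(r_1d_1-r_2d_2)-(r_1+r_2)(d_1-d_2).\tag{2.4}$$

## 3 Geometry of the Optimal Solution

In this section A2 holds and $d=S(\delta)$. Let
$$M=\max_i\sum_{k\ne i}w_k/r_{ik}.$$
We first derive estimates in terms of $M$, and then use them to bound $M$ itself.

**Lemma 2** *Let $i\ne j$ and $u_k=d_{ik}-d_{jk}$. Then*
$$T_{ij}:=(\omega_i+\omega_j)d_{ij}^2+\mathbb E_k(r_{ik}+r_{jk})u_k^2\le8M\delta_{ij}^2,\qquad\mathbb E_k|u_k|\le4M\delta_{ij}.$$

*Proof.* Equation (2.3) with $Y=X$, together with (2.4) and A2, gives
$$T_{ij}=2\,\mathbb E_k(\delta_{ik}-\delta_{jk})u_k\le2\delta_{ij}\,\mathbb E_k|u_k|.$$
Since $\mathbb E_k(r_{ik}+r_{jk})^{-1}\le2M$, the Cauchy–Schwarz inequality gives $\mathbb E_k|u_k|\le(2MT_{ij})^{1/2}$. Both claims follow. □

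**Theorem 1** *Let A1 and A2 hold, and put $\beta_{ij}=w\{k:\delta_{ik}\le\delta_{ij}\}$. Then $M\le33^2$ and*
$$d_{ij}\le544\,\beta_{ij}^{-1/2}\,\delta_{ij}.\tag{3.1}$$
*Moreover, $w\{j\ne i:r_{ij}\le t\}\le(544t)^2$ for every $i$ and every $t>0$.*

*Proof.* Fix $i\ne j$. Let $\rho=\delta_{ij}$, $B=\{k:\delta_{ik}\le\rho\}$ and $\beta=w(B)$. By (2.1) with $Z=1_B$, some $p\in B$ satisfies
$$\omega_p+\sum_{k\in B}w_kr_{pk}\ge\beta.$$
Let $B_0=\{k\in B:d_{pk}<4\rho\}$. For $k\in B\setminus B_0$ we have $r_{pk}\le1/2$, because $\delta_{pk}\le2\rho$. Hence
$$\omega_p+\sum_{k\in B_0}w_kr_{pk}\ge\beta/2.$$
If $l\in B\setminus\{p\}$ and $k\in B_0$, then $d_{lk}-d_{pk}\ge d_{pl}-8\rho$. Lemma 2 therefore gives
$$\tfrac\beta2\max\{d_{pl}-8\rho,0\}^2\le T_{pl}\le32M\rho^2.$$
Thus $d_{pl}\le8\rho(1+\sqrt{M/\beta})$ for all $l\in B$. Since $i,j\in B$, we obtain
$$1/r_{ij}\le16\Big(1+\sqrt{M/\beta_{ij}}\Big).\tag{3.2}$$

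The balls about $i$ are nested, so $w\{j:\beta_{ij}\le s\}\le s$ for every $s>0$. Consequently,
$$\mathbb E_j\beta_{ij}^{-1/2}\le\int_0^\infty\min\{1,y^{-2}\}\,dy=2.$$
Averaging (3.2) over $j$ gives $M\le16+32\sqrt M$, so $\sqrt M\le33$. Now (3.2) implies (3.1). Finally, $r_{ij}\le t$ forces $\beta_{ij}\le(544t)^2$, which proves the last claim. □

## 4 Sensitivity Analysis

### 4.1 A Uniform Error Bound

**Theorem 2** *Let A1 and A2 hold and let $d=S(\delta)$. Then every $d'\in\mathcal E^n$ satisfies*
$$\|d'-d\|\lesssim\mathcal G(d')^{1/2}+\|\delta\|^{1/4}\,\mathcal G(d')^{3/8}.\tag{4.1}$$

The proof takes up this subsection. By (2.2), only the pairs with $r_{ij}\le t$, for a small threshold $t$, cause difficulty. They have weight $O(t^2)$ by Theorem 1. We gain a further factor $t$ from Lemma 1, which ties their lengths to the remaining distances.

Fix a configuration $Y$ with distance matrix $d'$, and fix $0<t\le t_0:=1/(12\cdot33^2)$. No implied constant below depends on $t$. Write
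$$\mathcal G=\mathcal G(d'),\qquad v=d'-d,\qquad H=d'\circ d'-d\circ d,$$
$$F_i^2=\mathbb E_k(r_{ik}+t)v_{ik}^2,\qquad F^2=\mathcal G+t\|v\|^2.$$
By (2.2), the Cauchy–Schwarz inequality and the bound on $M$,
$$\mathbb E_iF_i^2\le F^2,\qquad Q(Y,Y)\le F^2,\qquad\mathbb E_k|v_{ik}|\le33F_i.\tag{4.2}$$
As a local length scale we use $m_i=\mathbb E_kd_{ik}>0$. The triangle inequality, Lemma 2 and Jensen's inequality give
$$d_{ij}\le m_i+m_j,\qquad|m_i-m_j|\le\min\{d_{ij},4M\delta_{ij}\},\qquad\mathbb E_im_i^2\le\|\delta\|^2.\tag{4.3}$$
Call $(i,j)$ *stretched* if $i\ne j$ and $r_{ij}\le t$. For such a pair, $|m_i-m_j|\le(m_i+m_j)/3$, and hence $m_j\le2m_i$.

**Dyadic classes.** Let $\lambda\le4$ and $\theta\in(1152t,1]$ be integer powers of $2$, and put $L_i=\lambda m_i$. Let $\mathcal P=\mathcal P(\lambda,\theta)$ be the symmetric set of stretched pairs with
$$\frac12<\frac{d_{ij}+d'_{ij}}{L_i+L_j}\le1,\qquad\frac\theta2<\frac{|v_{ij}|}{d_{ij}+d'_{ij}}\le\theta.$$
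For $(i,j)\in\mathcal P$ we have
$$L_j\le2L_i,\qquad\tfrac34L_i\le d_{ij}+d'_{ij}\le3L_i,\qquad\delta_{ij}\le3tL_i,\qquad|H_{ij}|\ge\tfrac14\theta L_i^2.\tag{4.4}$$
For arbitrary $i,k$, (4.3) gives $|L_i-L_k|\le4d_{ik}$ and $|L_i-L_k|\lesssim\delta_{ik}$.

**Truncation.** The coefficient $\omega_i+\omega_j$ in (2.3) can be too small for our purpose. We enlarge it by transferring to it the contribution of very short distances. Put $\eta=\theta/192$ and
$$\hat d_{ik}=\max\{d_{ik},\,\eta(L_i+L_k)\},\qquad\hat r_{ik}=\delta_{ik}/\hat d_{ik}\le r_{ik},$$
$$\hat\omega_i=1-\mathbb E_k\hat r_{ik}=\omega_i+\mathbb E_k(r_{ik}-\hat r_{ik})>0.$$
Replacing $r$ by $\hat r$ can only increase $Q(Z,Z)$. So for every $Z$,
$$0\le\tfrac12Q(Z,Z)\le\mathbb E_i\hat\omega_i|z_i|^2-|\mathbb E_iz_i|^2+\mathbb E_{ik}\hat r_{ik}\langle z_i,z_k\rangle.\tag{4.5}$$
Define symmetric coefficients and a test configuration by
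$$c_{ij}=1_{\mathcal P}(i,j)\,\frac{\operatorname{sign}H_{ij}}{\hat\omega_i+\hat\omega_j},\qquad z_i=\mathbb E_jc_{ij}(y_i-y_j).$$
For the rest of this subsection, $Z$ denotes this configuration.

**Lemma 3** *For every $i$ we have $\mathbb E_j|c_{ij}|\le2$ and $\sqrt{\hat\omega_i}\;\mathbb E_j|c_{ij}|\lesssim t$.*

*Proof.* Let $B=\{j:(i,j)\in\mathcal P\}$. For $j,l\in B$, A2 and (4.4) give $\delta_{jl}\le3t(L_j+L_l)$. Hence $\hat r_{jl}\le3t/\eta\le1/2$. Apply (4.5) to the scalar configuration $f_j=1_B(j)/\hat\omega_j$, and let $\alpha=\mathbb E_jf_j$. We get
$$0\le\alpha-\alpha^2+\alpha^2/2.$$
Therefore $\mathbb E_j|c_{ij}|\le\alpha\le2$. Also, $\hat\omega_i\,\mathbb E_j|c_{ij}|\le w(B)\lesssim t^2$ by Theorem 1. Multiplying the two bounds proves the second claim. □

**Lemma 4** *Let $(i,j)\in\mathcal P$ and $a_k=\hat r_{ik}-\hat r_{jk}$. Then*
$$\mathbb E_k|a_k|\,|H_{ik}-H_{jk}|\lesssim\theta^{-1/2}\,tL_i\,(F_i+F_j),\tag{4.6}$$
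$$\mathbb E_k|a_k|\,|\langle y_i-y_j,z_k\rangle|\lesssim\theta^{-1/2}\,tL_i\,(tL_i+F_i+F_j).\tag{4.7}$$

*Proof.* Introduce the symmetric matrices
$$s_{pk}=d_{pk}+L_p+L_k,\qquad\pi_{pk}=t+\delta_{pk}/s_{pk}\le t+r_{pk}.$$
By (4.4) and the triangle inequalities for $d$ and $\delta$, they vary slowly along $\mathcal P$:
$$s_{pl}\le5s_{pk},\qquad\pi_{pl}\le16\pi_{pk}\qquad\text{for all }p\text{ and all }(k,l)\in\mathcal P.\tag{4.8}$$
Furthermore, $\hat d_{pk}\ge\eta s_{pk}/2$. It follows that
$$\hat r_{ik}+\hat r_{jk}\lesssim\pi_{ik}/\theta.\tag{4.9}$$

We claim that $s_{ik}\lesssim\hat d_{ik}+\hat d_{jk}$. For $\theta=1$ this follows from $\hat d_{ik}\ge\eta s_{ik}/2$. For $\theta\le1/2$ we have $d'_{ij}\le3d_{ij}$, so $d_{ik}+d_{jk}\ge d_{ij}\ge3L_i/16$. The claim then follows from $s_{ik}\le5d_{ik}+2L_i$.

Let $u_k=d_{ik}-d_{jk}$. We have
$$|\hat d_{ik}-\hat d_{jk}|\le|u_k|+\eta|L_i-L_j|\lesssim|u_k|+\delta_{ij}.$$
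Applying (2.4) to $\hat r$ and $\hat d$, and using the claim, we get
$$s_{ik}|a_k|\lesssim\delta_{ij}+(\hat r_{ik}+\hat r_{jk})(|u_k|+\delta_{ij}).$$
By Lemma 2 and $\mathbb E_k(r_{ik}+r_{jk})\le2$,
$$\mathbb E_k(\hat r_{ik}+\hat r_{jk})(|u_k|+\delta_{ij})^2\lesssim\delta_{ij}^2.$$
The Cauchy–Schwarz inequality, (4.9) and $\delta_{ij}\le3tL_i$ now give, for every vector $b\ge0$,
$$\mathbb E_ks_{ik}|a_k|b_k\lesssim\theta^{-1/2}\,tL_i\,\mathcal N(b),\qquad\mathcal N(b):=\mathbb E_kb_k+(\mathbb E_k\pi_{ik}b_k^2)^{1/2}.\tag{4.10}$$

To prove (4.6), write
$$H_{ik}-H_{jk}=2d_{ik}v_{ik}-2d_{jk}v_{jk}+(v_{ik}-v_{jk})(v_{ik}+v_{jk}).$$
Since $|v_{ik}-v_{jk}|\le d_{ij}+d'_{ij}\le3L_i$, we have
$$|H_{ik}-H_{jk}|\lesssim s_{ik}b^0_k,\qquad b^0_k:=|v_{ik}|+|v_{jk}|.$$
By (4.2) and (4.8), $\mathcal N(b^0)\lesssim F_i+F_j$. So (4.6) follows from (4.10).

To prove (4.7), let $b_k=|u_k|+b^0_k$. By Lemma 2 and $|u_k|\le d_{ij}\le3L_i$,
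$$\mathbb E_k\pi_{ik}u_k^2\le\mathbb E_kr_{ik}u_k^2+3tL_i\,\mathbb E_k|u_k|\lesssim t^2L_i^2.$$
Thus $\mathcal N(b)\lesssim tL_i+F_i+F_j$. With $D'=d'\circ d'$ we have
$$|D'_{ik}-D'_{jk}|\le(d_{ik}+d_{jk})|u_k|+|H_{ik}-H_{jk}|\lesssim s_{ik}b_k,$$
$$2\langle y_i-y_j,y_k-y_l\rangle=(D'_{il}-D'_{jl})-(D'_{ik}-D'_{jk}).$$
Lemma 3 and (4.8) therefore give
$$|\langle y_i-y_j,z_k\rangle|\lesssim s_{ik}(b_k+\tilde b_k),\qquad\tilde b_k:=\mathbb E_l|c_{kl}|b_l.$$
By the same two facts and the symmetry of $c$,
$$\mathbb E_k\tilde b_k\le2\,\mathbb E_lb_l,\qquad\mathbb E_k\pi_{ik}\tilde b_k^2\le2\,\mathbb E_{kl}|c_{kl}|\pi_{ik}b_l^2\le64\,\mathbb E_l\pi_{il}b_l^2.$$
Hence $\mathcal N(\tilde b)\lesssim\mathcal N(b)$, and (4.7) follows from (4.10). □

**Proposition 3** *Each class $\mathcal P=\mathcal P(\lambda,\theta)$ satisfies*
$$\mathbb E_{ij}1_{\mathcal P}\,v_{ij}^2\lesssim(\lambda\theta)^{1/2}\big(t\|\delta\|F+F^2\big).$$

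*Proof.* Put $\tau=t\lambda\|\delta\|$. By (4.2)–(4.4) and Lemma 3,
$$\mathbb E_i(tL_i)^2\le\tau^2,\qquad\mathbb E_itL_iF_i\le\tau F,\qquad\mathbb E_{ij}|c_{ij}|\,tL_i(F_i+F_j)\lesssim\tau F.\tag{4.11}$$
Subtract (2.3) for $X$ from (2.3) for $Y$, and split $r=\hat r+(r-\hat r)$. This gives
$$(\hat\omega_i+\hat\omega_j)H_{ij}=\mathbb E_k(\hat r_{ik}-\hat r_{jk})(H_{ik}-H_{jk})+2\langle y_i-y_j,g_i(Y)-g_j(Y)\rangle+(R_{ij}+R_{ji}),$$
where
$$R_{ij}=\mathbb E_k(r_{ik}-\hat r_{ik})(H_{ij}+H_{ik}-H_{jk}).$$
Multiply by $c_{ij}$ and apply $\mathbb E_{ij}$. The left side becomes $I:=\mathbb E_{ij}1_{\mathcal P}|H_{ij}|$. We estimate the three terms on the right.

(i) The first term is $\lesssim\theta^{-1/2}\tau F$, by (4.6) and (4.11).

(ii) The second term equals $2Q(Y,Z)$, which is at most $2F\,Q(Z,Z)^{1/2}$. By (4.4) and Lemma 3, $\hat\omega_i|z_i|^2\lesssim t^2L_i^2$. By the symmetry of $c$,
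$$\mathbb E_{ik}\hat r_{ik}\langle z_i,z_k\rangle=\tfrac12\,\mathbb E_{ij}c_{ij}\,\mathbb E_k(\hat r_{ik}-\hat r_{jk})\langle y_i-y_j,z_k\rangle.$$
Hence (4.5), (4.7) and (4.11) give $Q(Z,Z)\lesssim\theta^{-1/2}(\tau^2+\tau F)$. The second term is therefore $\lesssim\theta^{-1/4}(\tau F+\tau^{1/2}F^{3/2})$.

(iii) If $r_{ik}\ne\hat r_{ik}$, then $d_{ik}<\eta(L_i+L_k)\le2\eta L_i+4\eta d_{ik}$, so $d_{ik}\le4\eta L_i$. For such $k$ and for $(i,j)\in\mathcal P$,
$$\begin{aligned}|H_{ij}+H_{ik}-H_{jk}|&=2\,|\langle y_i-y_j,y_i-y_k\rangle-\langle x_i-x_j,x_i-x_k\rangle|\\&\le2(d_{ij}+d'_{ij})(d_{ik}+|v_{ik}|)\le24\eta L_i^2+6L_i|v_{ik}|.\end{aligned}$$
By (4.4), $24\eta L_i^2\le|H_{ij}|/2$. Also $\mathbb E_k(r_{ik}-\hat r_{ik})\le\hat\omega_i$. The Cauchy–Schwarz inequality then gives
$$|R_{ij}|\le\tfrac12\hat\omega_i|H_{ij}|+6L_i\sqrt{\hat\omega_i}\,F_i.$$
By Lemma 3 and (4.11), the third term is at most $I/2+C\tau F$.

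Altogether, $I\lesssim\theta^{-1/2}(\tau F+\tau^{1/2}F^{3/2})$. On $\mathcal P$ we have $v_{ij}^2\le\theta|H_{ij}|$. The claim now follows from $\lambda\le4$ and $(t\|\delta\|)^{1/2}F^{3/2}\le t\|\delta\|F+F^2$. □

*Proof of Theorem 2.* We cover the pairs $i\ne j$ by four groups and bound the contribution of each to $\|v\|^2$.

(a) The pairs that are not stretched contribute at most $\mathcal G/t$, by (2.2).

(b) Consider the stretched pairs with $|v_{ij}|\le1152t(d_{ij}+d'_{ij})$. Since $1152t\le1/2$, they satisfy $|v_{ij}|\lesssim td_{ij}\le3tm_i$. By Theorem 1 and (4.3), they contribute $\lesssim t^4\|\delta\|^2$.

(c) Consider the pairs with $d'_{ij}\ge2(m_i+m_j)$. By (4.2),
$$d'_{ij}\le\mathbb E_k(d'_{ik}+d'_{jk})\le m_i+m_j+33(F_i+F_j).$$
So $0\le v_{ij}\le d'_{ij}\le66(F_i+F_j)$, and these pairs contribute $\lesssim F^2$.

(d) Every remaining pair has $d_{ij}+d'_{ij}<3(m_i+m_j)$ and lies in one of the classes $\mathcal P(\lambda,\theta)$. Summing Proposition 3 over the dyadic values $\lambda\le4$ and $\theta\le1$ gives a contribution $\lesssim t\|\delta\|F+F^2$.

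Now insert $F^2=\mathcal G+t\|v\|^2$ and use $t\|\delta\|\sqrt{\mathcal G}\le\mathcal G/t+t^3\|\delta\|^2$. We obtain
$$\|v\|^2\le C\big(\mathcal G/t+t^3\|\delta\|^2+t^{3/2}\|\delta\|\,\|v\|+t\|v\|^2\big).$$
Let $t_1=\min\{t_0,1/(4C)\}$. Since $Ct^{3/2}\|\delta\|\|v\|\le\frac14\|v\|^2+C^2t^3\|\delta\|^2$, it follows that
$$\|v\|^2\lesssim\mathcal G/t+t^3\|\delta\|^2\qquad\text{for all }t\in(0,t_1].$$
If $\mathcal G>0$, the choice $t=\min\{t_1,(\mathcal G/\|\delta\|^2)^{1/4}\}$ proves (4.1). If $\mathcal G=0$, then $v=0$ by (2.2). □

### 4.2 Stability of the Solution

**Theorem 3** *Let A1 and A2 hold. Let $\delta'$ be any symmetric matrix with zero diagonal, let $d'$ be any solution of (1.1) for $\delta'$, and put $\varepsilon=\|\delta'-\delta\|$. Then*
$$\|d'-S(\delta)\|\le1088\,w_{\min}^{-1/2}\,\varepsilon\qquad\text{and}\qquad\|d'-S(\delta)\|\lesssim\varepsilon+\|\delta\|^{2/5}\varepsilon^{3/5}.$$

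*Proof.* Let $d=S(\delta)$ and $v=d'-d$. Since $\|d'-\delta'\|\le\|d-\delta'\|$,
$$\mathcal G(d')\le2\,\mathbb E_{ij}(\delta'_{ij}-\delta_{ij})v_{ij}\le2\varepsilon\|v\|.\tag{4.12}$$
By (2.2) and (3.1), $\mathcal G(d')\ge w_{\min}^{1/2}\|v\|^2/544$. This gives the first bound. By (4.1) and (4.12), either $\|v\|\lesssim(\varepsilon\|v\|)^{1/2}$ or $\|v\|\lesssim\|\delta\|^{1/4}(\varepsilon\|v\|)^{3/8}$. This gives the second. □

### 4.3 Sharpness

In this subsection $w_i=1/n$. Both examples prescribe the solution and obtain the data from Proposition 2.

**Example 1** (The exponent $3/5$) Let $q$ be a large power of $2$. We use the mutually unbiased bases of Wocjan and Beth [15]. Choose $q$ parallel classes of lines in the affine plane $\mathbb F_q^2$. On each of these lines, place the $q$ rows of a Hadamard matrix, divided by $\sqrt q$. Each class yields an orthonormal basis of $\mathbb R^{q^2}$. Two vectors from different classes have inner product $\pm1/q$, because their lines meet in exactly one point.

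The Gram matrix of these $q^3$ vectors is thus $K=I+A/q$, where $A$ has zero diagonal and entries in $\{0,\pm1\}$. It satisfies $K^2=qK$. Hence
$$\frac{qI-K}{q-1}=I-\frac{A}{q(q-1)}$$
is the Gram matrix of unit vectors $b_p$ with $\sum_{p'}K_{pp'}b_{p'}=0$ for all $p$.

For $h\in\{1/2,1\}$, define $n=2q^3$ points, indexed by $p\le q^3$ and $\sigma=\pm1$, and a matrix $\Omega$:
$$x_{p\sigma}=\Big(\sqrt{\tfrac12-\tfrac{h^2}4}\;e_p,\ \ \tfrac{\sigma h}2\,b_p\Big),\qquad n^2\Omega_{p\sigma,p'\sigma'}=a\sigma\sigma'K_{pp'},\qquad a=1-\frac{6+h^2/4}q.$$
Here the $e_p$ are orthonormal. The hypotheses of Proposition 2 hold, and it gives the following data.

For twins, meaning $p=p'$ and $\sigma\ne\sigma'$,
$$d=h,\qquad\delta=(1-a)h\in[3/q,\,7/q].$$
For $p\ne p'$, put $\kappa=\sigma\sigma'A_{pp'}$. Then
$$d=\Big(1+\frac{\kappa h^2}{2q(q-1)}\Big)^{1/2},\qquad\delta=\Big(1+\frac{a\kappa}q\Big)d=1+\kappa\Big(\frac1q-\frac6{q^2}\Big)+O(q^{-3}).$$
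For large $q$ these last values lie in $[1-1/q,\,1+1/q]$. Since twins are at least $3/q$ apart, $\delta$ is a metric.

Twins have total weight $1/n$. On all other pairs, $\delta$ depends on $h$ only through the $O(q^{-3})$ term, and $d$ changes by $O(q^{-2})$. The two values of $h$ therefore give metrics $\delta,\delta'$ of norm at most $2$ with
$$\|\delta-\delta'\|^2\lesssim q^{-2}/n+q^{-6}\lesssim q^{-5},\qquad\|S(\delta)-S(\delta')\|^2\asymp q^{-3}.\tag{4.13}$$

**Example 2** (The factor $\sqrt n$) Let $n$ be large and let $N=\lfloor n/4\rfloor$. For $\xi\in\{0,1/2\}$, take unit vectors $f_{p\sigma}$ ($p\le N$, $\sigma=\pm1$) that are mutually orthogonal, except that $\langle f_{p,1},f_{p,-1}\rangle=\xi$. Let $K=(NI-\mathbf 1\mathbf 1^T)/(N-1)$ and $a=1-4/\sqrt N$. For $\nu=\pm1$, define
$$x_{p\sigma\nu}=\Big(\frac{e_p}{\sqrt2},\ \frac\sigma{2\sqrt N},\ \frac{\nu f_{p\sigma}}N\Big),\qquad n^2\Omega_{p\sigma\nu,p'\sigma'\nu'}=a\sigma\sigma'K_{pp'}.$$
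Add $n-4N$ points $(e_p/\sqrt2,0,0)$ with distinct $p>N$, and give them zero rows and columns in $\Omega$. The three coordinate blocks of $\Omega X$ vanish on summing over $\sigma'$, $p'$ and $\nu'$, respectively. Proposition 2 applies and gives the following data.

- If $p=p'$, $\sigma=\sigma'$ and $\nu\ne\nu'$, then $\delta=2(1+a)/N=(4+o(1))/N$.
- If $p=p'$ and $\sigma\ne\sigma'$, then $d^2=1/N+2(1-\nu\nu'\xi)/N^2$ and $\delta=(1-a)d=(4+o(1))/N$.
- If $p\ne p'$, then $\delta=1+(\kappa+o(1))/N$ with $\kappa\in\{-1,0,\frac18,\frac32\}$.

As $\frac32-(-1)<4$, the matrix $\delta$ is a metric for large $n$. Only pairs of the second kind depend on $\xi$. The two values of $\xi$ therefore give distinct metrics with
$$\|S(\delta)-S(\delta')\|=\tfrac14\sqrt N\,\|\delta-\delta'\|.\tag{4.14}$$

We can now determine both moduli.

**Theorem 4** *Let the weights be equal. Let $\Lambda(n)$ be the Lipschitz constant of $S$ on the set of $n$-point metrics. Let $\Phi(\varepsilon)$ be the supremum of $\|S(\delta)-S(\delta')\|$ over all $n$ and all $n$-point metrics with $\|\delta\|,\|\delta'\|\le1$ and $\|\delta-\delta'\|\le\varepsilon$. Then*
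$$\Lambda(n)\asymp\sqrt n\quad(n\ge2),\qquad\Phi(\varepsilon)\asymp\varepsilon^{3/5}\quad(0<\varepsilon\le1).$$
*Moreover, the exponent $3/8$ in (4.1) cannot be increased.*

*Proof.* Theorem 3 gives the upper bounds. The lower bound on $\Lambda(n)$ is (4.14) for large $n$. For the remaining $n$, note that $\Lambda(n)\ge1$, because $S$ fixes Euclidean metrics.

After halving the data, (4.13) gives $\Phi(Cq^{-5/2})\gtrsim q^{-3/2}$ for all large powers $q$ of $2$. Since $\Phi$ is nondecreasing, the lower bound on $\Phi$ follows.

Finally, in Example 1 the matrix $d'=S(\delta')$ satisfies $\mathcal G(d')\lesssim q^{-4}$ by (4.12), whereas $\|d'-S(\delta)\|\gtrsim q^{-3/2}$. □

## 5 Numerical Implications

### 5.1 A Stopping Rule

Theorem 3 does not require the perturbed data to be a metric. Together with Proposition 2, it turns a computable residual into a bound on the error.

**Proposition 4** *Let A1 and A2 hold, and let $Y$ have distance matrix $d'$. Let $\Omega\succeq0$ satisfy $\Omega\mathbf 1=0$, $\Omega Y=0$, and $\Omega_{ij}>-w_iw_j$ for $i\ne j$. Then the bound (1.3) holds with*
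$$\varepsilon^2=\mathbb E_{ij}\Big(\delta_{ij}-\Big(1+\frac{\Omega_{ij}}{w_iw_j}\Big)d'_{ij}\Big)^2.$$

Such pairs $(Y,\Omega)$ arise in the ADMM of [9]. Each of its iterations projects a matrix $A$ onto the conditionally positive semidefinite cone. This amounts to splitting $JAJ=A_+-A_-$ into its positive and negative parts, where $J=I-\mathbf 1\mathbf 1^T/n$. Take $YY^T=A_+/2$ and $\Omega=2\rho A_-$, where $\rho$ is the penalty parameter. All conditions on $(Y,\Omega)$ then hold automatically, except the entrywise inequality, which can be checked directly.

### 5.2 Data Sets of Different Sizes

For weighted metric spaces $(\delta,w)$ and $(\delta',w')$, possibly of different sizes, the Gromov–Wasserstein distance [12] is, up to normalization,
$$\mathrm{GW}(\delta,\delta')=\min_\gamma\Big(\sum_{i,j,k,l}\gamma_{ik}\gamma_{jl}(\delta_{ij}-\delta'_{kl})^2\Big)^{1/2},$$
where $\gamma$ ranges over the couplings of $w$ and $w'$.

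**Proposition 5** *Let both finite data sets satisfy A1 and A2, and put $\varepsilon=\mathrm{GW}(\delta,\delta')$. Then*
$$\mathrm{GW}\big(S(\delta),S(\delta')\big)\lesssim\varepsilon+\|\delta\|^{2/5}\varepsilon^{3/5}.$$

*Proof.* We first extend Theorem 2 to a pseudometric. Add $s>0$ to its off-diagonal entries and let $s\downarrow0$. The solutions are bounded by Proposition 1. Any cluster point solves the limiting problem and satisfies (4.1) for all $d'$, so it is the only solution. Hence the second bound of Theorem 3 also holds for pseudometrics.

Let $\gamma$ be an optimal coupling. Lift $\delta$ and $\delta'$ to pseudometrics on the support of $\gamma$, with weights $\gamma$. We claim that the lift of $S(\delta)$ solves the lifted problem for $\delta$ (compare [13]).

Given any configuration $(y_{ik})$, choose for each $i$ independently the point $y_{ik}$ with probability $\gamma_{ik}/w_i$. The expected stress of the resulting configuration is the lifted stress of $(y_{ik})$ with the terms $i=j$ omitted. So the lifted optimal value is at least the original one, and the lift of $S(\delta)$ attains the latter. This proves the claim.

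The same holds for $\delta'$. Apply the second bound of Theorem 3 to the two lifted problems. □

### 5.3 Embeddings of Prescribed Dimension

Stress minimization in $\mathbb R^k$ is nonconvex and may have many global solutions. They all lie near $S(\delta)$ once $k$ is large, whatever the value of $n$.

**Proposition 6** *Let A1 and A2 hold, and let $d^{(k)}$ be the distance matrix of any global minimizer of the stress over configurations in $\mathbb R^k$. Then $\|d^{(k)}-S(\delta)\|\lesssim k^{-3/8}\|\delta\|$.*

*Proof.* We use a Gaussian projection, as in [3]. Let $X$ realize $d=S(\delta)$. Put $y_i=\Gamma x_i$, where $\Gamma$ has $k$ rows and independent $N(0,1/k)$ entries. Then $g_i(Y)=0$, so $Q(Y,Y)=0$.

For $i\ne j$ we have $(d'_{ij}/d_{ij}-1)^2\le(d_{ij}'^{\,2}/d_{ij}^2-1)^2$, and the right side has mean $2/k$. Also, $\mathbb E_{ij}r_{ij}d_{ij}^2=\|d\|^2$. By (2.2), some outcome has $\mathcal G(d')\le2\|\delta\|^2/k$. The same bound then holds for $\mathcal G(d^{(k)})$, and Theorem 2 completes the proof. □

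## 6 Conclusion

For metric data and rank-one weights, the strong stability of the stress problem has a global form that does not deteriorate with the number of points. It is Hölder rather than Lipschitz, with sharp exponent $3/5$. For equal weights, the best Lipschitz constant has order $\sqrt n$.

Three questions remain. First, the two bounds in (1.3) are attained by different examples, and we have not determined the exact modulus as a joint function of $n$ and $\varepsilon$. Second, our absolute constants are large, and realistic values would be needed to use Proposition 4 in practice. Third, Section 1.2 rules out general weights, but it leaves open the weights $W_{ij}=\delta_{ij}^{-1}$ and $W_{ij}=\delta_{ij}^{-2}$ used in Sammon mapping and graph drawing.
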